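# On Bayesian Quantile Regression with Many Non-crossing Curves: A Sharp Consistency Threshold for Matérn-type Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $K\to\infty$ quantile curves on $[0,1]^d$ at equally spaced levels, fitted by a product of asymmetric Laplace densities whose scale $\sigma$ is deterministic and bounded away from zero. The prior conditions independent Matérn-type Gaussian processes of smoothness $\alpha$ not to cross. The data are i.i.d., with an integrable response and a design density bounded above and away from zero. We show that the posterior is weakly consistent for the conditional distribution if and only if $\sigma K^{d/\alpha}/n\to0$. If this ratio has a finite positive limit, the posterior concentrates on a wrong distribution, obtained from the truth by one implicit step of a nonlinear diffusion. If it diverges, the curves leave every bounded interval. For a smooth truth and fixed $\sigma$, we also find the leading averaged bias in a polynomial range below the threshold. Sorting the processes, instead of conditioning them, gives consistency however fast $K$ grows, provided $\sigma=o(n)$. The main tool is a sharp large deviation estimate for many non-intersecting Gaussian surfaces.

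*AMS subject classification.* Primary 62G20; Secondary 62G08, 60F10, 60G15.

*Keywords and phrases.* Asymmetric Laplace density, Bayesian quantile regression, entropic repulsion, Gaussian process, posterior consistency.

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) fits the $\tau$th conditional quantile by minimizing $\sum_i\rho_\tau(Y_i-Q(X_i))$, where $\rho_\tau(u)=u(\tau-1\{u\le0\})$. Yu and Moyeed (2001) made this Bayesian by using the asymmetric Laplace density (ALD) as a working likelihood, and Sriram et al. (2013) studied its consistency. For several levels, Sriram, Ramamoorthi and Ghosh (2016) proposed the pseudo-joint likelihood, which is proportional to

$$\prod_{i=1}^n\prod_{j=1}^K\exp\{-\rho_{\tau_j}(Y_i-Q_j(X_i))/\sigma\}.\tag{1}$$

Its purpose is to let the prior tie the quantiles together, for example through a common slope or through monotonicity. Their theory keeps $K$ fixed. Their simulations with a common slope led them to ask whether a given sample can support only a limited number of levels.

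We answer this question for the monotonicity constraint in a nonparametric model. The prior is the most direct one: independent Gaussian processes of smoothness $\alpha$ on $[0,1]^d$, conditioned on $Q_1\le\dots\le Q_K$. For stationary Matérn-type processes, equally spaced levels and mild conditions on the data, the limit of the posterior is governed by

$$\lambda_n=\sigma K^{d/\alpha}/n .$$

The reason is as follows. Ordered curves in a bounded range have gaps of order $1/K$. Keeping one process in such a gap costs about $K^{d/\alpha}$ in log probability, so the prior pushes the curves apart. The likelihood resists with a force of order $n/\sigma$ per curve.

Theorem 1 makes this balance exact. If $\lambda_n\to\lambda\in(0,\infty)$, the conditional distribution described by the curves converges to a solution of

$$F(y|x)-\frac{(1+d/\alpha)\kappa\lambda}{g(x)}\,\frac{\partial}{\partial y}\Big\{f(y|x)^{d/\alpha}\Big\}=F_0(y|x).\tag{2}$$

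Here $f=\partial_yF$, $F_0$ is the truth, $g$ is the design density, and $\kappa>0$ depends only on the prior. Consistency holds exactly when $\lambda_n\to0$. With fixed $\sigma$, separate fits are consistent however fast $K$ grows. Thus imposing a constraint that the true quantiles satisfy can make a consistent posterior inconsistent.

Non-crossing constraints are standard in penalized estimation (Takeuchi et al. 2006; Bondell et al. 2010; Aubin-Frankowski and Szabó 2020). The effect studied here comes from the prior volume of the constraint set, which an optimizer does not see. Gaussian processes have been combined with the ALD by Boukouvalas et al. (2012) and by Nicolas and Le Maître (2026). Crossing can also be handled by rearrangement (Chernozhukov et al. 2010), post-processing (Rodrigues and Fan 2017) or soft constraints (Huber et al. 2026). Asymptotic results for ALD posteriors, such as Yang et al. (2016) and Syring and Martin (2023), concern fixed levels. We know of no earlier threshold or limit theorem for a growing number of nonparametric curves under a conditioned prior.

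In statistical physics the mechanism is called entropic repulsion (Bricmont et al. 1986). For Brownian paths it can be computed through determinants (Karlin and McGregor 1959; de Gennes 1968), and large deviations were obtained by Guionnet and Zeitouni (2002). Helfrich (1978) derived the corresponding power law for stacks of membranes by a physical argument. General Matérn fields have no determinantal formula. Our Proposition 1 uses log-concavity instead, and holds for every $\alpha$ and $d$.

Section 2 gives the main result. Section 3 compares conditioning with sorting, Section 4 finds the bias below the threshold, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Main Result

Let $\mathcal X=[0,1]^d$ and $\tau_j=(j-\frac12)/K$. Throughout, $K=K_n\to\infty$, and $\sigma=\sigma_n$ is deterministic and bounded away from zero. We write $P$ and $\mathbb P_n$ for true and empirical expectations, and "w.h.p." for "with probability tending to one". Positive constants $c,C$ may change from line to line.

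**ASSUMPTION 1.** *The pairs $(X_i,Y_i)$ are i.i.d., $P|Y|<\infty$, and $X$ has a density $g$ on $\mathcal X$ that is bounded above and away from zero.*

**ASSUMPTION 2.** *$\nu$ is the law on $C(\mathcal X)$ of a centered stationary Gaussian field $W$. Its spectral density $S$ is continuous and positive, and $|\xi|^{2\alpha+d}S(\xi)\to A\in(0,\infty)$ as $|\xi|\to\infty$, for some $\alpha>0$.*

Every isotropic Matérn process qualifies. Put

$$\gamma=d/\alpha,\qquad N=n/\sigma,\qquad\lambda_n=K^\gamma/N .$$

For $\mathbf Q=(Q_1,\dots,Q_K)$ define

$$\ell_{\mathbf Q}(x,y)=\frac1K\sum_j\rho_{\tau_j}(y-Q_j(x)),\qquad F_{\mathbf Q}(y|x)=\frac1K\#\{j:Q_j(x)\le y\}.$$

Let $\mathcal O=\{Q_1\le\dots\le Q_K\text{ on }\mathcal X\}$. The posterior based on (1) is

$$\Pi_n(d\mathbf Q)\propto e^{-NK\,\mathbb P_n\ell_{\mathbf Q}}\,1_{\mathcal O}(\mathbf Q)\,\nu^K(d\mathbf Q).$$

We measure weak convergence of conditional distribution functions by

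$$d_w(F,F')=\iint|F-F'|\,e^{-|y|}\,dy\,dx .$$

The posterior *concentrates at $F$* if $\Pi_n(d_w(F_{\mathbf Q},F)>\epsilon)\to0$ in probability for every $\epsilon>0$. It is *consistent* if it concentrates at the true conditional distribution $F_0$.

We also use the Hilbert norm $\|u\|^2=\iint u^2g(x)\,dy\,dx$. Let $\mathcal F$ be the closed convex set of conditional distribution functions with $\|F-F_0\|<\infty$. Define

$$I(F)=\iint f(y|x)^{1+\gamma}\,dy\,dx$$

if $F$ has a conditional density $f$, and $I(F)=\infty$ otherwise. This functional is convex and lower semicontinuous on $\mathcal F$.

The reproducing kernel Hilbert space $\mathbb H$ of $\nu$ is the Sobolev space $H^{\alpha+d/2}(\mathcal X)$, with an equivalent norm. Call a conditional quantile function $q(\tau,x)$ *regular* if $\partial_\tau q$ is continuous and bounded away from zero on $(0,1)\times\mathcal X$, and $\|q(\tau,\cdot)\|_{\mathbb H}\le C\{\tau(1-\tau)\}^{-1/3}$. The value of $I$ at the corresponding distribution is

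$$I(q)=\iint(\partial_\tau q)^{-\gamma}\,d\tau\,dx .$$

Finally, put $\|\mathbf Q\|_1=K^{-1}\sum_j\int|Q_j|\,dx$ and $m_T(\mathbf Q)=K^{-1}\sum_j\int1\{|Q_j|\le T\}\,dx$.

The first result describes the prior.

**PROPOSITION 1.** *Under Assumption 2 the following hold as $K\to\infty$.*

*(a) The limit*
$$\kappa=-\lim K^{-1-\gamma}\log\nu^K(0\le Q_1\le\dots\le Q_K\le1\text{ on }\mathcal X)$$
*exists in $(0,\infty)$ and depends only on $d,\alpha,A$.*

*(b) For regular $q$ and $\delta>0$ there is $C$ such that, for large $K$,*
$$\nu^K\Big(\mathcal O,\ \max_j\|Q_j-q(\tau_j,\cdot)\|_\infty\le C/K\Big)\ge e^{-K^{1+\gamma}(\kappa I(q)+\delta)}.$$

*(c) For Borel $\mathcal C\subset\mathcal F$ and $M,\delta>0$,*
$$\limsup K^{-1-\gamma}\log\nu^K(\mathcal O,\ \|\mathbf Q\|_1\le M,\ F_{\mathbf Q}\in\mathcal C)\le-\kappa\inf_{\mathcal C^\delta}I,$$
*where $\mathcal C^\delta$ is the $\delta$-neighborhood of $\mathcal C$ in $\|\cdot\|$.*

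*(d) For $T,\eta>0$ there is $c>0$ with $\nu^K(\mathcal O,\ m_T\ge\eta)\le e^{-cK^{1+\gamma}}$ for large $K$.*

The proof is in Appendix A. We use three standard facts about $\nu$ throughout.

**(G1)** For $u\le1$, $-\log\nu(\|W\|_\infty\le u)\le Cu^{-\gamma}$. The sup-norm entropy of the unit ball of $\mathbb H$ at radius $u$ is at most $Cu^{-2\vartheta}$, where $\vartheta=d/(2\alpha+d)$. See van der Vaart and van Zanten (2011, Lemma 3 and its proof) for the Matérn case. By Anderson's inequality, the first bound holds for any spectral density below $C(1+|\xi|)^{-2\alpha-d}$.

**(G2)** For a centered Gaussian measure $\mu$, a Borel set $\mathcal A$ and $h$ in the Cameron–Martin space of $\mu$,
$$\sqrt{-\log\mu(\mathcal A+h)}\le\sqrt{-\log\mu(\mathcal A)}+\|h\|/\sqrt2 .$$
Here $\|h\|$ is the Cameron–Martin norm. This follows from the Cameron–Martin formula and Hölder's inequality.

**(G3)** For $\Lambda\ge1$ let
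$$R_\Lambda(Q)=\min\{\|h\|_{\mathbb H}:\|Q-h\|_\infty\le\Lambda^{-1/\gamma}\},\qquad r_\Lambda(\mathbf Q)^2=\frac1{K\Lambda}\sum_jR_\Lambda(Q_j)^2 .$$
By (G1) and the Gaussian isoperimetric inequality (Borell 1975), $R_\Lambda(W)$ is stochastically smaller than $C\sqrt\Lambda+|Z|$ with $Z$ standard normal. Hence
$$\int e^{K\Lambda r_\Lambda^2/8}\,d\nu^K\le e^{CK\Lambda}.$$

We turn to the likelihood. Let $q_0$ be the true conditional quantile function, and put

$$L(\tau)=P\rho_\tau(Y-q_0(\tau,X)),\qquad D_j(Q)=P\rho_{\tau_j}(Y-Q(X))-L(\tau_j)\ge0 .$$

The function $L$ is concave and lies between $0$ and $P|Y|$. For a distribution function $F$ with quantile function $q$,

$$\int_0^1\rho_\tau(y-q(\tau))\,d\tau=\frac12\int(F(t)-1\{y\le t\})^2dt\tag{3}$$

(see Gneiting and Ranjan 2011). Since $\rho_\tau$ is affine in $\tau$, this gives, for $\mathbf Q\in\mathcal O$,

$$P\ell_{\mathbf Q}=L_0+\tfrac12\|F_{\mathbf Q}-F_0\|^2,\qquad L_0=\int_0^1L=\tfrac12\iint F_0(1-F_0)g .\tag{4}$$

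The posterior is unchanged if $\mathbb P_n\ell_{\mathbf Q}$ is replaced by

$$H_n(\mathbf Q)=\frac1K\sum_jD_j(Q_j)+(\mathbb P_n-P)(\ell_{\mathbf Q}-\ell_{\mathbf 0}).$$

Indeed $\ell_{\mathbf 0}=|y|/2$, so $\mathbb P_n\ell_{\mathbf Q}-H_n(\mathbf Q)$ does not depend on $\mathbf Q$ and tends to $L_0$ in probability. In particular $\inf H_n\ge-C$ w.h.p.

For regular $q$, write $\mathbf q=(q(\tau_j,\cdot))_j$. Then $\ell_{\mathbf q}-\ell_{\mathbf 0}$ is bounded uniformly in $K$, so

$$H_n(\mathbf q)=K^{-1}\sum\nolimits_jD_j(q(\tau_j,\cdot))+O_P(n^{-1/2}).\tag{5}$$

The next lemma bounds $H_n$ from below uniformly. It is proved in Appendix B.

**LEMMA 1.** *Let Assumptions 1 and 2 hold. Fix $\theta\in(d/(\alpha+d),1)$ and $\delta\in(0,\frac14)$. Let $1\le\Lambda=O(n)$ and $e_n=\Lambda^{-1/\gamma}+n^{-1/2}\Lambda^{\theta/2}\log^3n$. Then w.h.p., for all $\mathbf Q\in C(\mathcal X)^K$,*

$$H_n(\mathbf Q)\ge\frac{1-\delta}K\sum_{\delta\le\tau_j\le1-\delta}D_j(Q_j)-Ce_n\{1+r_\Lambda(\mathbf Q)\}.$$

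For $\lambda\in[0,\infty)$ define

$$\mathcal E_\lambda(F)=\tfrac12\|F-F_0\|^2+\lambda\kappa I(F),$$

omitting the last term when $\lambda=0$. By strong convexity and lower semicontinuity, $\mathcal E_\lambda$ has a unique minimizer $F_\lambda$ on $\mathcal F$. With $\mathcal E^*_\lambda=\mathcal E_\lambda(F_\lambda)$,

$$\mathcal E_\lambda(F)\ge\mathcal E^*_\lambda+\tfrac12\|F-F_\lambda\|^2 .\tag{6}$$

**PROPOSITION 2.** *Under Assumptions 1 and 2, for $0<\lambda<\infty$ and almost every $x$, $F_\lambda(\cdot|x)$ solves (2) and differs from $F_0(\cdot|x)$.*

PROOF. Write $F=F_\lambda$, $\mu=(1+\gamma)\kappa\lambda/g(x)$ and $V(y)=\int_0^y(F-F_0)$. Let $B_1,B_2$ be bounded rational intervals. On an arbitrary measurable set of $x$, perturb $f$ in the direction $u=1_{B_1}\int_{B_2}f-|B_1|f1_{B_2}$. Minimality gives $\int(\mu f^\gamma-V)u\,dy\ge0$ for almost every $x$.

It follows that $\mu f^\gamma-V\ge b$ almost everywhere, with equality on $\{f>0\}$, for a constant $b=b(x)$. So $\mu f^\gamma=U_+$, where $U=V+b$.

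Suppose $U<0$ on a maximal open interval. There $F$ is constant, so $U$ is concave. The interval cannot be bounded, because $U$ would vanish at both ends. If it is $(a,\infty)$, then $F=1$ and $U'\ge0$ on it, contradicting $U(a)=0$. The case $(-\infty,a)$ is symmetric, and the whole line is impossible.

Hence $\mu f^\gamma=U$, and differentiating gives (2). If $F(\cdot|x)=F_0(\cdot|x)$, then $U$ is constant, so the density $f$ is constant on $\mathbb R$. This is impossible. ∎

**THEOREM 1.** *Let Assumptions 1 and 2 hold, with $K\to\infty$ and $\sigma$ bounded away from zero. Suppose $\lambda_n=\sigma K^{d/\alpha}/n\to\lambda\in[0,\infty]$.*

*(i) If $\lambda<\infty$, the posterior concentrates at $F_\lambda$.*

*(ii) If $\lambda=\infty$, then $\Pi_n(m_T\ge\eta)\to0$ in probability for all $T,\eta>0$.*

*Consequently, whether or not $\lambda_n$ converges, the posterior is consistent if and only if $\lambda_n\to0$.*

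PROOF. *The denominator for $\lambda<\infty$.* We approximate $F_\lambda$ in three steps.

1. Move the mass above $T$ and below $-T$ to uniform distributions on $[T,2T]$ and $[-2T,-T]$. This adds at most $2T^{-\gamma}$ to $I$. The change in norm vanishes as $T\to\infty$, because $TF(-T|x)^2\le2\int_{-\infty}^{-T/2}F^2dy$, and similarly in the upper tail.
2. Extend evenly and periodically in $x$, and mollify in $(x,y)$. By convexity this does not increase $I$.
3. Mix in a small multiple of the uniform distribution on $[-3T,3T]$.

The resulting density is smooth and positive on $[-3T,3T]\times\mathcal X$, so its quantile function $q$ is regular. Its value of $\mathcal E_\lambda$ can be made arbitrarily close to $\mathcal E_\lambda^*$. The loss is Lipschitz in the curves, so Proposition 1(b), (4) and (5) give, for every $\eta>0$,

$$\int_{\mathcal O}e^{-NKH_n}d\nu^K\ge e^{-NK(\mathcal E^*_\lambda+\eta)}\quad\text{w.h.p.}\tag{7}$$

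Since $N=O(n)$ and $H_n\ge-C$, (G3) and (7) show that $\{r_n>M\}$ has vanishing posterior mass for large $M$. Here $r_n$ is $r_\Lambda$ with $\Lambda=n$. In the next two cases we work on $\{r_n\le M\}$.

*The case $\lambda=0$.* Sorting the values $Q_j(x)$ can only decrease $\ell_{\mathbf Q}$, by the rearrangement inequality. So by (3), for every $\mathbf Q$, ordered or not,

$$\ell_{\mathbf Q}\ge\ell^T_{\mathbf Q}:=\frac12\int_{-T}^T(F_{\mathbf Q}(t|x)-1\{y\le t\})^2dt=\frac1{K^2}\sum_{j,k}\chi(Q_j(x),Q_k(x),y).$$

The function $\chi$ is bounded, and Lipschitz in its first two arguments.

All but a fraction $\zeta$ of the curves satisfy $R_n(Q_j)\le M\sqrt{n/\zeta}$. By (G1), this class has sup-norm entropy $O(n^\vartheta)=o(n)$ at any fixed radius. Hoeffding's inequality, followed by $\zeta\to0$, shows that $\sup_{r_n\le M}|(\mathbb P_n-P)\ell^T_{\mathbf Q}|\to0$ in probability.

For large $T$, the condition $d_w(F_{\mathbf Q},F_0)>\epsilon$ implies $P\ell^T_{\mathbf Q}\ge L_0+2c\epsilon^2$. Hence w.h.p.

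$$\mathbb P_n\ell^T_{\mathbf Q}\ge L_0+c\epsilon^2\quad\text{whenever }r_n(\mathbf Q)\le M\text{ and }d_w(F_{\mathbf Q},F_0)>\epsilon.\tag{8}$$

Together with (7), this proves consistency.

*The case $0<\lambda<\infty$.* Fix $\epsilon>0$ and a much smaller $\delta>0$. Constants in this case do not depend on $\delta$. We treat $\delta K$ as an integer; rounding changes $\delta$ by $O(1/K)$.

Let $\mathbf Q'$ consist of the central $K'=(1-2\delta)K$ curves. Its equally spaced levels are $\tau_j'=(\tau_j-\delta)/(1-2\delta)$, and

$$\rho_{\tau_j}(u)=(1-2\delta)\rho_{\tau_j'}(u)+\delta|u| .$$

Apply Lemma 1 with $\Lambda=n$, and apply (4) to $\mathbf Q'$. We obtain, w.h.p.,

$$H_n(\mathbf Q)\ge\tfrac12(1-5\delta)\|F_{\mathbf Q'}-F_0\|^2+c\delta\|\mathbf Q'\|_1-C\delta.\tag{9}$$

By (7) we may discard the set $\{H_n>\mathcal E_\lambda^*+1\}$. On the rest, $\|F_{\mathbf Q'}-F_0\|\le C$ and $\|\mathbf Q'\|_1\le C/\delta$.

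We have $|F_{\mathbf Q'}-F_{\mathbf Q}|\le\delta$ and $d_w\le C\|\cdot\|$. So if $d_w(F_{\mathbf Q},F_\lambda)>\epsilon$, then $F_{\mathbf Q'}$ belongs to one of the finitely many sets

$$\mathcal C_i=\{F:\ i\delta\le\|F-F_0\|\le(i+1)\delta,\ \ \|F-F_\lambda\|\ge2c\epsilon\},\qquad 0\le i\le C/\delta .$$

On $\mathcal C_i^\delta$, inequality (6) gives

$$\lambda\kappa I(F)\ge\mathcal E^*_\lambda+\tfrac12c^2\epsilon^2-\tfrac12(i+2)^2\delta^2 .$$

Drop all constraints on the outer curves and apply Proposition 1(c) to $\mathbf Q'$. Note that $K'^{1+\gamma}=(1+O(\delta))\lambda NK$. By (9), each $\mathcal C_i$ contributes at most

$$\exp\{-NK(\mathcal E^*_\lambda+\tfrac12c^2\epsilon^2-C\delta)\}$$

to the numerator. For small $\delta$ this is negligible relative to (7).

*The case $\lambda=\infty$.* Since $\ell_{\mathbf Q}\ge0$, Proposition 1(d) bounds the integral of $e^{-NK\mathbb P_n\ell_{\mathbf Q}}$ over $\mathcal O\cap\{m_T\ge\eta\}$ by $e^{-cK^{1+\gamma}}$. Proposition 1(b) with $q=M\tau$ bounds its integral over $\mathcal O$ from below by

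$$\exp\{-2\kappa M^{-\gamma}K^{1+\gamma}-NK(M+1+\mathbb P_n|Y|)\}.$$

Take $M$ large and use $N=o(K^\gamma)$. This proves (ii).

Statements (i) and (ii) also hold along subsequences. Concentration at $F_\lambda\ne F_0$ and the conclusion of (ii) each exclude consistency. Proposition 2 therefore gives the last assertion. ∎

**REMARK 1 (Exponential covariance).** Let $d=1$ and let the covariance be $v^2e^{-|x|/l}$, so that $\gamma=2$. For fixed $\sigma$, consistency holds exactly when $K=o(\sqrt n)$. Appendix A shows that $\kappa=\pi^2v^2/(3l)$. In this case $\mathcal E_\lambda$ has the form of a one-dimensional Thomas–Fermi energy at each $x$.

**REMARK 2 (The limit).** Differentiating (2) gives $f-\mu\,\partial_y^2(f^\gamma)=\partial_yF_0$, with $\mu$ as in Proposition 2. This is one implicit time step of $\partial_tf=\partial_y^2(f^\gamma)$, whose variational form goes back to Brezis (1971). When $\alpha=d$ the equation is linear. The posterior then converges to the true conditional law convolved with a Laplace law of scale $\{2\kappa\lambda/g(x)\}^{1/2}$.

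**REMARK 3 (The scale).** A natural response to credible intervals that narrow with $K$ is to average the $K$ log-likelihoods, that is, to take $\sigma=K$. This lowers the threshold from $n^{\alpha/d}$ to $n^{\alpha/(\alpha+d)}$. In Remark 1 it becomes $n^{1/3}$.

## 3 Conditioning Versus Sorting

Ordered curves can also be produced by drawing $W_1,\dots,W_K$ independently from $\nu$ and sorting their values at each $x$. Without covariates, sorting and conditioning give the same prior. With covariates they behave very differently.

**PROPOSITION 3.** *Let Assumptions 1 and 2 hold, with $K\to\infty$, $\sigma$ bounded away from zero and $\sigma=o(n)$. Use (1) with either the unconstrained prior $\nu^K$ or the pointwise sorted prior. Then the posterior is consistent, however fast $K$ grows.*

PROOF. Write both posteriors as integrals over $\mathbf W\sim\nu^K$. In both cases $F_{\mathbf Q}=F_{\mathbf W}$ and $\ell_{\mathbf Q}\ge\ell^T_{\mathbf W}$. So (8) and (G3) bound the numerator.

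For the denominator, take a smooth $q$ approximating $F_0$ as in the proof of Theorem 1. By (G1) and (G2), the event $\max_j\|W_j-q(\tau_j,\cdot)\|_\infty\le\eta$ has probability at least $e^{-C_\eta K}$. Sorting preserves these inequalities. Since $N\to\infty$, we obtain the bound (7) with $\lambda=0$ for either prior. ∎

The sorted prior applies the rearrangement of Chernozhukov et al. (2010) before the data are seen. Proposition 3 shows that the failure in Theorem 1 is caused by the conditioning: the same likelihood can be consistent with a different non-crossing prior.

## 4 The Bias Below the Threshold

The repulsion is visible well before consistency fails. The curve labelled $\tau_j$ lies at the true level $F_0(Q_j(x)|x)$, and we now compute the error in this level.

**ASSUMPTION 3.** *The true quantile function $q_0$ is regular.*

This holds if $Y=m(X)+s(X)\varepsilon$, where $m$ and $s>0$ are smooth and $\varepsilon$ is independent of $X$, with a bounded continuous positive density and a finite third absolute moment. Write $p_0=1/\partial_\tau q_0$ for the true density at the $\tau$th quantile.

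**THEOREM 2.** *Let Assumptions 1–3 hold and let $\sigma$ be fixed. Suppose $\lambda_n\to0$ and $\lambda_n\ge n^{-\beta}$ for some $\beta<\alpha/(2\alpha+d)$. Then, for $a\in C_c^\infty(0,1)$ and $b\in C^\infty(\mathcal X)$, the posterior mean of*

$$\frac1K\sum_ja(\tau_j)\int b(x)\{F_0(Q_j(x)|x)-\tau_j\}g(x)\,dx$$

*equals*

$$\lambda_n\Big\{\kappa\gamma\iint a'(\tau)\,b(x)\,p_0(\tau,x)^{1+\gamma}\,d\tau\,dx+o_P(1)\Big\}.$$

PROOF. Let $q_t=q_0+t\,a(\tau)b(x)$, which is regular for small $|t|$. Put $\mathbf a=(a(\tau_j)b)_j$ and

$$G_n(t)=-K^{-1-\gamma}\log\int_{\mathcal O}e^{-NKH_n(\mathbf Q-t\mathbf a)}\,\nu^K(d\mathbf Q).$$

The integrand is jointly log-concave in $(t,\mathbf Q)$. So $G_n$ is convex, by the theorem of Prékopa (1973), which extends to Gaussian measures (Bogachev 1998). We show that $G_n(t)\to\kappa I(q_t)$ in probability and then differentiate.

Take $\Lambda=K^\gamma=N\lambda_n$ and write $r=r_\Lambda$. Choose $\theta$ in Lemma 1 with $\beta<(1-\theta)/(2-\theta)$. This is possible because the right side equals $\alpha/(2\alpha+d)$ at $\theta=d/(\alpha+d)$. Since also $\beta(1+\gamma)<1$, each of $e_n$, $1/K$ and $n^{-1/2}$ is $o(\lambda_n)$.

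*Upper bound for $G_n$.* On the event in Proposition 1(b) for $q_t$, (5) gives

$$H_n(\mathbf Q-t\mathbf a)\le H_n(\mathbf q_0)+C/K=o_P(\lambda_n).$$

Hence $G_n(t)\le\kappa I(q_t)+o_P(1)$.

*Lower bound for $G_n$.* Fix $\delta$ and let $\bar D=K^{-1}\sum_{\delta\le\tau_j\le1-\delta}D_j(Q_j-ta(\tau_j)b)$. By Lemma 1, the integrand is w.h.p. at most

$$\exp\big[-K^{1+\gamma}\{\bar D/(2\lambda_n)-o(1)(1+r)\}\big].\tag{10}$$

By (G3), the contribution of $\{r>M\}$ is negligible for large $M$. So is that of $\{r\le M,\ \bar D>\sqrt{\lambda_n}\}$.

For central levels, Assumption 3 gives $D_j(q_0(\tau_j,\cdot)+u)\ge c_\delta\int\min(|u|,u^2)\,dx$. On the remaining set, the central curves $\mathbf Q'$ are therefore within $o(1)$ of $q_t$ in average $L^1$ distance. Thus $\|\mathbf Q'\|_1$ is bounded, and $F_{\mathbf Q'}$ converges in norm to the law with quantile function $q_t(\delta+(1-2\delta)\tau,x)$. Proposition 1(c) and lower semicontinuity give

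$$G_n(t)\ge\kappa\int_\delta^{1-\delta}\!\!\int(\partial_\tau q_t)^{-\gamma}\,dx\,d\tau-o_P(1).$$

Let $\delta\to0$.

*Differentiation.* By convexity,

$$G_n'(0)\to-\kappa\gamma\iint a'b\,p_0^{1+\gamma}\quad\text{in probability.}$$

Ties $Y_i=Q_j(X_i)$ have posterior probability zero. So $-\lambda_nG_n'(0)$ is the posterior mean of

$$\frac1K\sum_ja(\tau_j)\,\mathbb P_n\big[b(X)(1\{Y\le Q_j(X)\}-\tau_j)\big].$$

*Replacing $\mathbb P_n$ by $P$.* From (10), (G3) and the upper bound for $G_n(0)$, w.h.p.

$$\int e^{K\Lambda r^2/16}d\Pi_n\le e^{CK\Lambda}.$$

Jensen's inequality gives $\int r^2d\Pi_n=O_P(1)$.

Let $u=\delta\lambda_n$, so that $u\gg1/K$. For $R\ge1$, take a sup-norm $u$-net of $\{Q:R_\Lambda(Q)\le R\}$. Bracket $1\{Y\le Q\}$ between the indicators $1\{Y\le h\pm u\}$, with $h$ in the net, and treat the positive and negative parts of $b$ separately. The true density is bounded, so this costs at most $Cu$.

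By (G1), the resulting finite class has $L^2(P)$ bracketing entropy at radius $s$ at most

$$C\{R/\max(s^2,u)\}^{2\vartheta}\le C\{R/(s\sqrt u)\}^{2\vartheta}.$$

The bracketing maximal inequality (van der Vaart 1998, Corollary 19.35) bounds the expected supremum of $|\mathbb P_n-P|$ over this class by $Cn^{-1/2}(R^2/u)^{\vartheta/2}$.

Take $R=2^k\sqrt\Lambda$ and sum over $k\ge0$ with weights $2^{-k}$. The sum converges because $\vartheta<1$. We get, simultaneously for all $Q$,

$$|(\mathbb P_n-P)\,b\,1\{Y\le Q\}|\le C\delta\lambda_n+O_P(n^{-\alpha/(2\alpha+d)})\{1+R_\Lambda(Q)/\sqrt\Lambda\}.$$

Also $(\mathbb P_n-P)b=O_P(n^{-1/2})$. Average over $j$ and over the posterior, and let $\delta\to0$. ∎

In the averaged sense of Theorem 2, the curve labelled $\tau$ lies at level

$$\tau-\frac{\kappa\gamma\lambda_n}{g(x)}\,\partial_\tau\{p_0(\tau,x)^{1+\gamma}\}.$$

Unless all the conditional laws are uniform, some $a$ and $b$ give a nonzero limit. The posterior mean of $\|\mathbf Q-\mathbf q_0\|_1$ is then at least $c\lambda_n$ w.h.p. This is polynomially larger than the rate $n^{-\alpha/(2\alpha+d)}$ usually associated with the prior $\nu$.

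For example, take the covariance $e^{-|x|}$ on $[0,1]$, a uniform design, $\sigma=1$, and standard normal errors around a smooth curve. Let $z_\tau$ and $\varphi$ be the standard normal quantile and density. For $n^{3/8+\epsilon}\le K=o(\sqrt n)$, the leading error in level is

$$2\pi^2\,\frac{K^2}{n}\,z_\tau\,\varphi(z_\tau)^2 .$$

Upper quantile curves are pushed up and lower ones are pushed down.

## 5 Conclusion

With Matérn-type priors conditioned not to cross, the pseudo-joint ALD likelihood can consistently estimate a growing number of equally spaced quantile curves exactly when $K=o((n/\sigma)^{\alpha/d})$. This holds at every truth satisfying Assumption 1. We identified the limit at the threshold and, under further conditions, the leading bias below it. Pointwise sorting removes the threshold.

Several questions remain open. Theorem 2 gives a lower bound on the error in norm, but we have not proved a matching upper bound. We know $\kappa$ in closed form only for $d=1$ and $\alpha=1/2$. The results do not cover priors on $\sigma$ or on the covariance parameters, nor constraints imposed only at the design points.

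## Appendix

### A Details of the Proof of Proposition 1

We first estimate the probability that a fixed number $m$ of curves stay ordered between two walls. Deterministic walls will then give the lower bound in Proposition 1. Conditioning on every $(m+1)$th curve will give the upper bound.

Let $\Delta=\{z\in\mathbb R^m:0\le z_1\le\dots\le z_m\le1\}$. For a spectral density $S'\le C(1+|\xi|)^{-2\alpha-d}$, let $\mathbf W$ consist of $m$ independent continuous fields with that density. For compact $D$ and bounded Borel $w\ge0$, define

$$\Phi_{S'}(D,w)=-\log\sup_h\Pr\{\mathbf W(x)+h(x)\in w(x)\Delta\text{ for all }x\in D\}.$$

The supremum is over bounded Borel $h:D\to\mathbb R^m$. Call $S'$ *admissible* if $|\xi|^{2\alpha+d}S'(\xi)\to A$. We need five properties.

**(P1) Monotonicity.** $\Phi$ increases with $D$ and decreases with $w$. It also increases with $S'$, because an added independent field can be conditioned on and absorbed into $h$.

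**(P2) Averaging.** The map $(h,w)\mapsto-\log\Pr\{\mathbf W+h\in w\Delta\text{ on }D\}$ is convex and obeys Jensen's inequality. For finite $D$ this is Prékopa's theorem. In general, apply it to finite subsets of $D$ and take the supremum.

**(P3) Only the tail matters.** If $S',S''$ are admissible, $\inf w>0$ and $\delta>0$, then as $\epsilon\to0$,
$$\Phi_{S'}(D,(1+2\delta)\epsilon w)\le\Phi_{S''}(D,\epsilon w)+o(\epsilon^{-\gamma}).$$
Indeed $S'\le(1+\delta)^2S''+S^\circ$, with $S^\circ$ bounded and compactly supported. By (P1), independence and convexity of $\Delta$, the left side is at most $\Phi_{S''}(D,\epsilon w)+\Phi_{S^\circ}(D,\delta\epsilon w)$. The last term is $o(\epsilon^{-\gamma})$, by (G1) with a larger $\alpha$.

**(P4) Fields of finite range.** We use a standard decomposition by scales (compare Hainzl and Seiringer 2002). Let $k$ be smooth, radial and supported in the ball of radius $1/2$. Normalize it so that $\int_0^\infty t^{2\alpha+d-1}|\hat k(te)|^2dt=A$ for unit vectors $e$. Put
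$$S_r(\xi)=\int_0^rt^{2\alpha+d-1}|\hat k(t\xi)|^2dt .$$
Then $S_r$ is admissible, increases with $r$, and is at most $\min(A|\xi|^{-2\alpha-d},Cr^{2\alpha+d})$. In particular, for each $\delta\in(0,1)$, $S\ge(1-\delta)^2S_r$ when $r$ is small. The corresponding field $W_r$ is independent on sets at distance at least $r$. Moreover $W_{rt}(t\,\cdot)$ has the law of $t^\alpha W_r$.

**(P5) Pinning.** Let $\mu$ be a centered Gaussian measure, $\mathcal A$ closed and convex, and $\mathcal B$ closed, convex and symmetric. Then
$$\sup_z\mu(\mathcal A\cap(z+\mathcal B))\ge\mu(\mathcal A)\,\mu(\mathcal B/\sqrt2).$$

To prove this we use the Gaussian correlation inequality of Royen (2014): $\mu(\mathcal B_1\cap\mathcal B_2)\ge\mu(\mathcal B_1)\mu(\mathcal B_2)$ for closed symmetric convex sets. We combine it with a rotation, as in Schechtman et al. (1998). Let $Z,Z'$ be independent with law $\mu$. Then $U=(Z-Z')/\sqrt2$ and $V=(Z+Z')/\sqrt2$ are also independent with law $\mu$. Given $V$, the event $\{Z,Z'\in\mathcal A\}$ is symmetric and convex in $U$. Hence
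$$\Pr(Z,Z'\in\mathcal A,\ Z-Z'\in\mathcal B)\ge\mu(\mathcal A)^2\mu(\mathcal B/\sqrt2).$$
Conditioning on $Z'$ proves (P5).

For an integer $J$, let $E_Jw$ denote the averages of $w$ over the $J^d$ cubes of side $1/J$ that partition $\mathcal X$.

**LEMMA 2.** *There is $c_m\in(0,\infty)$, depending only on $m,d,\alpha,A$, with the following properties.*

*(a) For each $\delta\in(0,1)$ there is $C$ such that, for all large $J$ and all $w$,*
$$\Phi_S(\mathcal X,w)\ge(1-\delta)c_m\int(E_Jw)^{-\gamma}dx-CJ^d .$$

*(b) For continuous $w>0$ and $\mathbf W\sim\nu^m$, as $\epsilon\to0$,*
$$-\log\Pr\{\mathbf W\in\epsilon w\Delta\text{ on }\mathcal X\}\le\epsilon^{-\gamma}\Big\{c_m\int w^{-\gamma}dx+o(1)\Big\}.$$

The use of scaling to show that a small ball constant exists follows Li and Linde (1998) and Lifshits and Simon (2005).

PROOF OF (a). Define $c_m=\limsup_{\epsilon\to0}\epsilon^\gamma\Phi_S(\mathcal X,\epsilon)$. It is finite by (G1), and by (P3) it is the same for all admissible densities.

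Fix a small $\delta$ and any $\epsilon_0>0$. Put $c_*=\epsilon_0^\gamma\Phi_{S_\delta}(\mathcal X,\epsilon_0)$, which is positive. We first prove the inequality with $(1-O(\delta))c_*$ in place of $(1-\delta)c_m$. The $O(\delta)$ terms depend only on $d$ and $\alpha$.

Let $l=1/J$. In each cube $D$ of the partition take a concentric cube $D^-$ of side $(1-\delta)l$. By (P1) and (P4), for large $J$,

$$\Phi_S(\mathcal X,w)\ge\sum_D\Phi_{S_{\delta l}}(D^-,w/(1-\delta)).\tag{11}$$

Fix $D$, let $w_D$ be the average of $w$ over $D$, and put the lower corner of $D^-$ at the origin. For $0<t\le\delta l$, replace $S_{\delta l}$ by the smaller density $S_{\delta t}$. Let $M$ be the largest integer with $(1+\delta)tM+t\le(1-\delta)l$. Then $(1+\delta)tM\ge(1-4\delta)l$.

For each offset $u\in[0,(1+\delta)t]^d$, consider the $M^d$ cells

$$u+(1+\delta)t\,i+[0,t]^d,\qquad i\in\{0,\dots,M-1\}^d .$$

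They lie in $D^-$ and carry independent fields. Translate each cell to $[0,t]^d$, and average over $i$ and $u$ using (P2). The translations are uniformly distributed on a cube of side $(1+\delta)tM$. So the averaged width is everywhere at most $w^*=(1-4\delta)^{-d-1}w_D$. The term for $D$ in (11) is therefore at least

$$M^d\,\Phi_{S_{\delta t}}([0,t]^d,w^*)=M^d\,\Phi_{S_\delta}(\mathcal X,w^*t^{-\alpha}).$$

If $w_D=0$, this is infinite. Otherwise set $t=(w^*/\epsilon_0)^{1/\alpha}$. If $t\le\delta l$, the bound is at least $(1-O(\delta))c_*l^dw_D^{-\gamma}$. If $t>\delta l$, then $l^dw_D^{-\gamma}\le C(\delta,\epsilon_0)$ and we use the trivial bound zero. Summing over $D$ proves the claim.

Taking $w\equiv\epsilon\to0$ shows that $c_m>0$. Choosing $\epsilon_0$ with $c_*\ge(1-\delta)c_m$, and renaming $\delta$, proves (a). ∎

Part (a) shows that the upper limit defining $c_m$ is a limit. By (P3) and scaling, for every cube $D$ and admissible $S'$,

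$$\Phi_{S'}(D,\epsilon)\sim c_m|D|\epsilon^{-\gamma}.\tag{12}$$

For $m=1$, Anderson's inequality identifies the left side with $-\log\Pr(\sup_D|W|\le\epsilon/2)$.

PROOF OF (b). Extend $w$ continuously and positively to a slightly larger concentric cube $\mathcal X^+$. We first show that

$$\limsup\epsilon^\gamma\Phi_S(\mathcal X^+,\epsilon w)\le v:=c_m\int_{\mathcal X^+}w^{-\gamma}.\tag{13}$$

Partition $\mathcal X^+$ finely into cubes and shrink each slightly, obtaining separated cubes $D_i$. The remainder $D_0$ can be covered by finitely many cubes of arbitrarily small total volume $\zeta$. By (P3) we may use $S_r$, with $r$ less than the separation.

By independence and (12), there are shifts $h_i$ for which the convex event

$$\mathcal A=\{\mathbf W+h_i\in\epsilon(\min\nolimits_{D_i}w)\Delta\text{ on }D_i\text{ for all }i\}$$

satisfies $-\epsilon^\gamma\log\Pr(\mathcal A)\to c_m\sum_i|D_i|(\min_{D_i}w)^{-\gamma}$.

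Choose $z_0$ and $c$ with $z_0+[-c,c]^m\subset(\min w)\Delta$, and let $\mathcal B=\{\sup_{D_0}|\mathbf W|_\infty\le c\epsilon\}$. The correlation inequality and (12) with $m=1$ give $-\log\Pr(\mathcal B/\sqrt2)\le C\zeta\epsilon^{-\gamma}$ for small $\epsilon$, with $C$ independent of $\zeta$.

On $\mathcal A\cap(z+\mathcal B)$, the constraint holds on all of $\mathcal X^+$ if we use the shift $\epsilon z_0-z$ on $D_0$. Now (P5) proves (13), on letting $\zeta\to0$ and refining the partition.

It remains to remove the shift. By (13), for $\delta>0$ there is $h_\epsilon$ with

$$\Pr\{\mathbf W+h_\epsilon\in\epsilon w\Delta\text{ on }\mathcal X^+\}\ge e^{-(v+\delta)\epsilon^{-\gamma}}.$$

The Gaussian tail bound at a single point gives $\|h_\epsilon\|_\infty\le C\epsilon^{-\gamma/2}$.

Average over translations, using a fixed smooth kernel of small support. By stationarity and (P2), the same lower bound holds for $\Pr(\mathbf W+\bar h_\epsilon\in\mathcal T_\epsilon)$. Here $\bar h_\epsilon$ is the mollified shift and

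$$\mathcal T_\epsilon=\{z:z(x)\in(1+\delta)\epsilon w(x)\Delta\text{ on }\mathcal X\}.$$

The functions $\epsilon^{\gamma/2}\bar h_\epsilon$ have bounded derivatives of every order, uniformly in $\epsilon$. So they form a precompact subset of $\mathbb H^m$. Each is therefore within $\delta$ in $\mathbb H^m$ of a member of a fixed finite list of finite sums $h^*=\sum_ia_i\operatorname{Cov}(W(x_i),W(\cdot))$, with $x_i\in\mathcal X$ and $a_i\in\mathbb R^m$. By (G2),

$$-\log\Pr(\mathbf W+\epsilon^{-\gamma/2}h^*\in\mathcal T_\epsilon)\le(\sqrt{v+\delta}+\delta)^2\epsilon^{-\gamma}.$$

The Cameron–Martin density of this shift is at most $\exp\{\epsilon^{-\gamma/2}\sum_ia_i\cdot z(x_i)\}$. On $\mathcal T_\epsilon$ this is at most $\exp(C\epsilon^{1-\gamma/2})$. Removing the shift thus costs $o(\epsilon^{-\gamma})$. Rescale $\epsilon$ by $1+\delta$, let $\delta\to0$, and let $\mathcal X^+$ decrease to $\mathcal X$. ∎

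We also need two interpolation inequalities. Put $s_1=\alpha+d/2$. For $h\in\mathbb H$, $T\ge1$ and $0\le s<s_1$,

$$\|h\|_{H^s}\le C\big(T^{s+d/2}\|h\|_1+T^{s-s_1}\|h\|_{\mathbb H}\big),\tag{14}$$

$$\|h-E_Jh\|_1\le C\big(TJ^{-1}\|h\|_1+T^{-s_1}\|h\|_{\mathbb H}\big).\tag{15}$$

To see these, extend $h$ to $\mathbb R^d$ by an operator bounded on both $L^1$ and $H^{s_1}$ (Stein 1970, Chapter VI, and interpolation). Split the extension smoothly at frequency $T$. The high-frequency part gives the second terms. For the low-frequency part, use $|\hat h|\le C\|h\|_1$ in (14). In (15), use that its gradient has $L^1$ norm at most $CT\|h\|_1$.

PROOF OF PROPOSITION 1. *Lower bound with blocks of size $m$.* Let $q$ be regular, with $\partial_\tau q\ge c$. Group the indices with $\zeta\le\tau_j\le1-\zeta$ into consecutive blocks $\{i+1,\dots,i+m\}$. Require each block to be ordered between $q(i/K,\cdot)$ and $q((i+m)/K,\cdot)$. Require every other curve to lie within $c/(2K)$ of $q(\tau_j,\cdot)$. These events are independent, and together they imply the event in (b).

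The width of a block is $(m/K)\{\partial_\tau q(i/K,\cdot)+o(1)\}$. The functions $\partial_\tau q(i/K,\cdot)$ lie in a compact set of positive continuous functions. So Lemma 2(b) applies uniformly, by monotonicity and a finite net. By (G2), translating by the lower wall costs $o(K^\gamma)$.

Each of the other curves costs at most $CK^\gamma+\|q(\tau_j,\cdot)\|_{\mathbb H}^2$, and these squared norms sum to $O(K)$. The negative log probability is therefore at most

$$K^{1+\gamma}\{c_mm^{-1-\gamma}I(q)+C\zeta+o(1)\}.\tag{16}$$

For $q(\tau,x)=\tau$, all curves in this construction lie in $[0,1]$.

*Upper bound with blocks of size $m$.* Let $B=\lfloor(K-1)/(m+1)\rfloor$. Condition on the walls $Q_{1+k(m+1)}$, $0\le k\le B$, and suppose they are ordered, with successive differences $w_1,\dots,w_B$. The blocks between the walls are independent, and the lower wall of each acts as a shift. By Lemma 2(a), the conditional probability of $\mathcal O$ is at most

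$$\exp\Big\{-(1-\delta')c_m\sum_k\int(E_Jw_k)^{-\gamma}dx+CBJ^d\Big\},\tag{17}$$

for any fixed $\delta'\in(0,1)$ and all large $J$.

*Part (a).* If all curves lie in $[0,1]$, then $\sum_kE_Jw_k\le1$. By convexity the sum in (17) is at least $B^{1+\gamma}$. With $J$ fixed, (16) and (17) show that all limit points of the sequence defining $\kappa$ lie between

$$c_m(m+1)^{-1-\gamma}\quad\text{and}\quad c_mm^{-1-\gamma}.$$

This holds for every $m$. Taking $m=1$ shows that the limit points are positive and finite. Letting $m\to\infty$ shows that they coincide, and that $\kappa=\lim_mc_mm^{-1-\gamma}$.

*Part (b).* Take $m$ large and $\zeta$ small in (16).

*Part (c).* Take $\Lambda=K^\gamma$. By (G3) it suffices to work on $\{r_\Lambda\le M_1\}$ and then let $M_1\to\infty$. Choose $T$ and $J$ with

$$K^{\gamma/(2\alpha+d)}\ll T\ll J\ll K^{\gamma/d}.$$

Then $BJ^d=o(K^{1+\gamma})$. Let $\bar{\mathbf Q}=(E_JQ_j)_j$. By (15), uniformly on the event considered,

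$$\|F_{\mathbf Q}-F_{\bar{\mathbf Q}}\|^2\le C\|\mathbf Q-\bar{\mathbf Q}\|_1\to0 .$$

Let $\tilde F(\cdot|x)$ spread mass $1/B$ uniformly between each pair of successive averaged walls. It depends only on the walls, and

$$\sum_k\int(E_Jw_k)^{-\gamma}dx=B^{1+\gamma}I(\tilde F).$$

We have $|\tilde F-F_{\bar{\mathbf Q}}|\le Cm/K$. The difference vanishes outside $[\bar Q_1,\bar Q_K]$, an interval of average length at most $KM$. So $\|\tilde F-F_{\bar{\mathbf Q}}\|^2\le Cm^2M/K\to0$.

For large $K$, the event in (c) therefore forces $\tilde F\in\mathcal C^\delta$. Apply (17), and let $\delta'\to0$ and $m\to\infty$.

*Part (d).* The gaps $\Gamma_i=Q_{2i}-Q_{2i-1}$ are independent under $\nu^K$, with spectral density $2S$. Put $\epsilon=16T/(\eta K)$.

On $\mathcal O$, if $k$ curves lie in $[-T,T]$ at $x$, they include at least $k/2-1$ of these pairs. At most $2T/\epsilon$ of those pairs have a gap above $\epsilon$. So for large $K$, the event in (d) implies

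$$\sum_i\operatorname{vol}\{x:|\Gamma_i(x)|\le\epsilon\}\ge\eta K/4 .$$

Let $J=\lfloor(\zeta/\epsilon)^{1/\alpha}\rfloor$. By (P4), $\Gamma_i$ is the sum of $W_{1/J}$ and an independent field. Condition on the latter. On a grid of spacing $1/J$, the events $|\Gamma_i(x)|\le\epsilon$ are then independent. Each has probability at most $p=C\zeta$, because $W_{1/J}(x)$ has variance $cJ^{-2\alpha}$.

Averaging over the position of the grid and using Jensen's inequality,

$$E\exp\big[J^d\operatorname{vol}\{|\Gamma_i|\le\epsilon\}\big]\le e^{2pJ^d}.$$

Markov's inequality bounds the probability in (d) by $\exp\{-KJ^d(\eta/4-p)\}$. Take $\zeta$ small, and note that $J^d\asymp K^\gamma$. ∎

*The constant in Remark 1.* By Lemma 2, $c_m$ is the exponential rate, in $\epsilon^{-2}$, for $m$ independent Ornstein–Uhlenbeck processes to stay in $\epsilon\Delta$. On that event, their Girsanov density with respect to Brownian motion of variance $2v^2/l$ per unit time is bounded above and below. The starting point costs only $O(\log(1/\epsilon))$.

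So $c_m$ is the principal Dirichlet eigenvalue of $-(v^2/l)\nabla^2$ on $\Delta$. The eigenfunction is $\det[\sin(k\pi z_j)]_{j,k\le m}$, as in the classical free-fermion calculation. This gives $c_m=(v^2/l)\pi^2\sum_{k\le m}k^2$ and $\kappa=\pi^2v^2/(3l)$.

### B Details of the Proof of Lemma 1

Define $s\in(d/2,s_1)$ by $\theta=(s+d/2)/(\alpha+d)$, and put

$$\Xi=\sup_{\tau,h}\frac{|(\mathbb P_n-P)\{\rho_\tau(Y-h(X))-\rho_\tau(Y)\}|}{1+\|h\|_{H^s}} .$$

Note that

$$\rho_\tau(y-u)-\rho_\tau(y)=\tfrac12(|y-u|-|y|)-(\tau-\tfrac12)u .$$

The space $H^s$ has a bounded reproducing kernel. By symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12), the expected supremum of the numerator over $\|h\|_{H^s}\le R$ is at most $CRn^{-1/2}$. Apply this to the dyadic radii up to $\sqrt n$. For larger norms, use $\big||y-u|-|y|-|u|\big|\le2|y|$ and homogeneity in $h$. We obtain $E\,\Xi\le Cn^{-1/2}\log n$.

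Write $H_n(\mathbf Q)=K^{-1}\sum_jH_{nj}(Q_j)$, where

$$H_{nj}(Q)=D_j(Q)+(\mathbb P_n-P)\{\rho_{\tau_j}(Y-Q)-\rho_{\tau_j}(Y)\}.$$

Approximate $Q$ by the function $h$ that defines $R_\Lambda(Q)$, and apply (14) with $T^{\alpha+d}=\sqrt\Lambda$. Put $e_n'=n^{-1/2}\Lambda^{\theta/2}\log^2n$. Then w.h.p., for all $j$ and $Q$,

$$H_{nj}(Q)\ge D_j(Q)-2\Lambda^{-1/\gamma}-e_n'\{1+\|Q\|_1+R_\Lambda(Q)/\sqrt\Lambda\}.$$

Let $\omega_j=\min(\tau_j,1-\tau_j)$. Since $\rho_{\tau_j}(u)\ge\omega_j|u|$, we have $\|Q\|_1\le C\{1+D_j(Q)\}/\omega_j$. Put $\omega_*=e_n'\log n$, which tends to zero. For $\omega_j\ge\omega_*$,

$$H_{nj}(Q)\ge\Big(1-\frac C{\log n}\Big)D_j(Q)-2\Lambda^{-1/\gamma}-Ce_n'\Big\{\frac1{\omega_j}+\frac{R_\Lambda(Q)}{\sqrt\Lambda}\Big\}.$$

Moreover $K^{-1}\sum_{\omega_j\ge\omega_*}\omega_j^{-1}\le C\log n$.

There are at most $4K\omega_*$ other indices. For these, nonnegativity of the loss gives $H_{nj}\ge-\mathbb P_n|Y|-P|Y|\ge-C$ w.h.p. Average over $j$, apply the Cauchy–Schwarz inequality to the terms $R_\Lambda(Q_j)$, and drop the nonnegative terms $D_j$ with $\omega_j<\delta$. ∎
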